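\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ch}{\mathrm{c}}
\newcommand{\deal}{\mathbf{A}^{\ch}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Dealing luck in advance: fair shuffles for extensive-form games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rules of a game fix the odds of each chance event, but not how chance events on different branches of the game tree are related. We use this freedom to control the luck on all lines of play at once. Take any finite game whose chance moves carry mean-zero luck scores bounded by one. All chance moves can be drawn in advance, without changing the distribution of play under any strategies, together with a single Brownian motion $B$, so that with probability $1-\delta$ \emph{every} state the players can reach has accumulated luck $B(\tau)+O(\log\{(2+\tau)/\delta\})$. Here $\tau$ is the variance accumulated on the way to the state, and the constant is universal. If all lines have at most $n$ chance moves and the same final $\tau$, the expected gap between the luckiest and the unluckiest line can be made $O(\log n)$, and this order is optimal. For fixed player behavior, we also find the way of dealing that maximizes the variance explained by chance, and we give a sharp lower bound on this maximum for outcomes in $[0,1]$.
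\end{abstract}

\section{Introduction}

Tournament organizers, game designers and regulators all want to know how much of a result was settled by the deal. The usual experiment is to replay the same deal with different players, as is done in duplicate bridge. It has a familiar weakness. Once two tables make different decisions, a card that helps at one of them may hurt at the other, so equal cards do not mean equal luck.

Cloud and Laber \cite{cl} formalized the experiment as a variance decomposition and derived a closed form for the component due to chance. For most of the poker players they studied, they estimated that the cards explain less than 2\% of per-hand variance. They attributed the rest to player randomization and its interaction with chance, and they gave this interaction as a reason why the component does not measure luck. Goodman et al.\ \cite{goodman} similarly found that reusing random seeds removes little variance in most of the tabletop games they tested. Another approach is to score the luck of each chance event and subtract it afterwards \cite{zinkevich,aivat,pan}, which replaces the actual result by an adjusted one. Work on common random numbers \cite{gy,sixta} and on counterfactual variance decompositions \cite{gz} makes clear that replay experiments depend on how randomness is shared between alternatives.

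This raises the question of whether the interaction between chance and the players belongs to the game or to the way it is dealt. We show that, for any fixed bounded luck score, a suitable way of dealing reduces it to a single number. Each line of play has an \emph{exposure}, the total variance of the chance events it passes through. We construct an exactly fair shuffle under which, with high probability, the luck on every line is one common function of exposure, up to a logarithmic error. The bound does not depend on the size of the tree, and it holds even for a line chosen by someone who has seen the whole deal. We then determine the optimal worst-case order of the gap between the luckiest and unluckiest lines. Finally, we find the largest value of the chance component of \cite{cl} over all fair shuffles.

The closest mathematical precedent is the theorem of Koml\'os, Major and Tusn\'ady \cite{kmt}, which couples one random walk with bounded steps to a Brownian motion with error $O(\log n)$. It and its relatives for dependent sequences \cite{blw,cmu} concern one process at a time. Skorokhod embedding \cite{strassen} can be run on all branches of a tree with the same Brownian motion, but its error is about $n^{1/4}$ and its exceptional event depends on the strategy. Here one coupling must serve all strategies, and one exceptional event must cover all lines, of which there may be exponentially many. We know of no earlier approximation with this uniformity.

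\section{Extensive-form games and fair shuffles}\label{sec:games}

A game is a finite rooted tree of states. Each nonterminal state $s$ belongs to chance or to an ordinary player, and action $a$ leads from $s$ to the state $sa$. Chance has a fixed policy $\pi^\ch(a|s)>0$, and $\eta^\ch(s)$ is the product of the chance probabilities on the path to $s$. The number of players and their information states are arbitrary. A \emph{line} is a path from the root to a leaf. Play ends at a random leaf $Z$, and the outcome for a player of interest is $Y=r(Z)$. As in \cite{cl}, $V$ denotes variance.

A \emph{deal} $\deal$ specifies one action at every chance state. A state is \emph{open} if the deal selects every chance action on the path to it. The open states are those that the players could reach with this deal. A \emph{fair shuffle} is a distribution over deals such that
\begin{equation}\label{eq:fair}
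P(s\text{ is open})=\eta^\ch(s)\qquad\text{for every state }s.
\end{equation}
This is Kuhn's equivalence between mixed and behavioral strategies \cite{kuhn}, applied to chance. Suppose that the players' strategies are drawn independently of the deal, and let $\eta^{-\ch}(s)$ be the probability that they select all of their own actions on the path to $s$. Then $s$ is reached with probability $\eta(s)=\eta^\ch(s)\eta^{-\ch}(s)$ under every fair shuffle. Nothing observed at a single table can distinguish two fair shuffles.

They can nevertheless differ greatly in the chance component $V[E(Y|\deal)]$. Let a player throw Rock, Paper or Scissors uniformly, and let chance then do the same, so that $V(Y)=2/3$. If chance uses the same throw at its three states, the component is $0$. If it uses independent throws, the component is $2/9$. If it first draws the result and then selects at each state the throw that produces it, the component is $2/3$.

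A \emph{luck score} assigns a real number $d(s,a)$ to each chance action, with $\sum_a\pi^\ch(a|s)d(s,a)=0$. Any evaluation function $\hat v$ gives one, namely $d(s,a)=\hat v(sa)-\sum_{a'}\pi^\ch(a'|s)\hat v(sa')$, as in \cite{zinkevich,aivat}. Put $\sigma^2(s)=\sum_a\pi^\ch(a|s)d(s,a)^2$. The \emph{luck} and the \emph{exposure} of a state are
\[
M(s)=\sum d(s',a),\qquad \tau(s)=\sum\sigma^2(s'),
\]
where both sums run over the chance moves $(s',a)$ on the path to $s$. Throughout, $C$ and $c_0$ denote positive universal constants, whose values may change between occurrences.

\section{Equalizing luck across lines of play}

\subsection{One Brownian motion for the whole tree}

Our main result is the following.

\begin{theorem}\label{thm:main}
Consider a finite game with a luck score satisfying $|d|\le1$, and let $\delta\in(0,1)$. There is a joint distribution of a deal $\deal$ and a standard Brownian motion $B$ under which the shuffle is fair and, with probability at least $1-\delta$,
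\begin{equation}\label{eq:main}
|M(s)-B(\tau(s))|\le C\log\frac{2+\tau(s)}{\delta}\qquad\text{for every open state }s.
\end{equation}
\end{theorem}

The shuffle depends on the game, the score and $\delta$, but not on the players' policies. Players can choose how far along the path $B$ to travel. Apart from that, their choices among gambles have only a logarithmic effect on their luck. The proof is in Appendix~\ref{app:main}. In outline, the dealer proceeds as follows.
\begin{enumerate}
\item Draw $B$. Carry down the tree a \emph{reserve}, a path that records the luck still owed as a function of further exposure.
\item At each chance state, tilt the action probabilities toward the amount owed. Update the reserve so that, averaged over $B$, it is again Brownian and independent of the action. This makes the shuffle exactly fair. Given $B$, the tilt is a restoring force, and it works against any one strategy, even one that depends on $B$.
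\item Draw the actions so that, at each player state, the failure events of the alternatives are nested. The probability that some line fails is then a maximum over strategies, and no union bound over lines is needed.
\end{enumerate}
The update in the second step uses Eldan's stochastic localization \cite{eldan}, in its filtering form \cite{em}. We apply it to one move at a time, in the manner of Lindeberg's replacement method. Eldan, Mikulincer and Zhai \cite{emz} used related embeddings to couple independent sums with Gaussian vectors.

\subsection{The gap between the luckiest and unluckiest lines}

Let $D=\max_zM(z)-\min_zM(z)$, where $z$ ranges over the open leaves. In a duplicate event, $D$ bounds the difference in luck between any two tables, however many tables there are and however they play.

\begin{theorem}\label{thm:gap}
Suppose that $|d|\le1$, that every line has at most $n\ge2$ chance moves, and that the exposures of the leaves lie in an interval of length $w$. Then some fair shuffle has
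\[
E(D)\le C(\sqrt w+\log n).
\]
Conversely, for every integer $n\ge2$ and every $w\in[0,n]$, there is such a game, with one player, in which every fair shuffle has $E(D)\ge c_0(\sqrt w+\log n)$.
\end{theorem}

A proof is given in Appendix~\ref{app:gap}. In the example for $w=0$, the player repeatedly chooses between two gambles with equal variance and opposite skewness. Any fair shuffle that is independent across rounds leaves a gap of order $n$ in this game, while the best shuffle leaves a gap of order $\log n$. The lower bound is akin to the logarithm in Bolthausen's Berry--Esseen theorem for martingales \cite{bolt}.

\begin{corollary}\label{cor:faceup}
In a two-player zero-sum game of perfect information with minimax value function $v^*$, score luck by $d(s,a)=v^*(sa)-v^*(s)$. Under the assumptions of Theorem~\ref{thm:gap}, there is a fair shuffle with the following property. A player who follows the ordinary backward-induction strategy, against an opponent who sees the entire deal in advance, falls short of the value of the game by at most $C(\sqrt w+\log n)$ in expectation.
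\end{corollary}

\section{The largest variance component for chance}\label{sec:var}

Now fix the behavior of the players. At a player state write $p(a|s)=\eta^{-\ch}(sa)/\eta^{-\ch}(s)$, using an arbitrary distribution if the denominator is zero. Let $v(s)$ be the expected outcome from $s$ under $p$ and $\pi^\ch$, and score luck by $d(s,a)=v(sa)-v(s)$. The variance of the luck is
\[
T=V[M(Z)]=E[\tau(Z)]=\sum_s\eta(s)\,\sigma^2(s),
\]
where the sum is over chance states. It is the same for all fair shuffles. When the actions at different chance states are independent, the formula of \cite{cl} reads
\begin{equation}\label{eq:cl}
V[E(Y|\deal)]=\sum_s\eta^{-\ch}(s)\,\eta(s)\,\sigma^2(s).
\end{equation}
The extra factor can make this an arbitrarily small fraction of $T$. If a player picks one of $N$ identical coins uniformly and chance flips it, then \eqref{eq:cl} equals $T/N$.

Let $V^*$ be the largest value of $V[E(Y|\deal)]$ over all fair shuffles. To compute it, attach a distribution $\mu_s$ to each state, working up from the leaves:
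\begin{enumerate}
\item At a leaf $z$, let $\mu_z$ be the point mass at $r(z)$.
\item At a chance state, average the \emph{distribution functions} of the $\mu_{sa}$ with weights $\pi^\ch(a|s)$.
\item At a player state, average the \emph{quantile functions} of the $\mu_{sa}$ with weights $p(a|s)$.
\end{enumerate}
Each $\mu_s$ has at most as many atoms as there are leaves below $s$, so this takes polynomially many arithmetic operations. Let $\mu$ be the distribution at the root.

\begin{theorem}\label{thm:var}
For a finite game and fixed player behavior, the following hold.
\begin{enumerate}
\item[(a)] Under some fair shuffle, $E(Y|\deal)$ has distribution $\mu$. Under every fair shuffle, $E\{f[E(Y|\deal)]\}\le\int f\,d\mu$ for all convex $f$. In particular, $V^*$ is the variance of $\mu$. Moreover, $V^*\le T$.
\item[(b)] If all rewards lie in $[0,1]$, then $V^*\ge3T^2$. The constant $3$ is the best possible.
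\item[(c)] If $|d|\le1$ and every line has at most $n\ge2$ chance moves, then
\[
V^*\ge T-C\big\{\sqrt{V[\tau(Z)]}+\log^2n\big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:var}. Part (a) iterates the classical extremality of comonotone sums in the convex order \cite{ss}, and it parallels the greedy algorithm for flows in series-parallel networks \cite{bbt}. Part (b) holds at every depth, so it is informative for a single hand.

Part (c) is meant for long games. Consider a match of $N$ hands of a fixed game, played independently with fixed policies, whose outcome is the total profit. Let $T_1$ be the luck variance of one hand. Then $V[\tau(Z)]=O(N)$, so $V^*=NT_1-O(\sqrt N)$, with a constant that depends on the hand. In contrast, \eqref{eq:cl} is a geometric sum with ratio $\sum_z\eta^{-\ch}(z)\eta(z)$, taken over the leaves of one hand. It stays bounded as $N$ grows if the players randomize on any line of positive probability.

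\section{Discussion}

A small chance component describes a game together with a way of dealing it. In a long match, two dealers that no single table can tell apart may produce a bounded component and a component containing almost all of the luck variance. This matters for the suggestion in \cite{cl} that a chance share above one half would show that chance predominates. In an even win--lose game, Theorem~\ref{thm:var}(b) says that $V^*/V(Y)\ge\frac34[T/V(Y)]^2$. So whenever $T/V(Y)>\sqrt{2/3}$, some fair shuffle meets that criterion, whatever the customary shuffle does.

Our shuffles equalize luck by letting the cards differ between tables whose play has diverged. They use the order of moves in the given tree, and Theorem~\ref{thm:main} treats one real-valued score at a time. Its constant is large and its last step traverses the whole tree, so it is not yet a practical tournament format. Corollary~\ref{cor:faceup} needs perfect information, because in poker seeing the deal also reveals the opponent's hand. Efficient versions of the shuffle, and the smallest attainable chance component, are natural subjects for further work.

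\appendix

\section{Proof of the uniform approximation}\label{app:main}

A \emph{plan} selects one action at every player state, with no information constraints. We first build a chance policy that depends on $B$ and tracks it against each plan up to a fixed exposure. We then remove the restrictions to one plan and to bounded exposure.

\subsection{One chance move}

Fix $K\ge1$. A \emph{reserve} is a continuous function $\beta$ on $[K,\infty)$ with $\beta(x)/x\to0$ as $x\to\infty$. A random reserve is \emph{Brownian} if it has the law of a standard Brownian motion restricted to $[K,\infty)$.

Fix a chance state, and abbreviate its probabilities, scores and variance to $\pi_a$, $d_a$ and $\sigma^2$. For $u\ge0$ and $\lambda\in\mathbb R$, define a tilted distribution and its mean by
\[
\pi_a(u,\lambda)\propto\pi_a\exp(\lambda d_a-ud_a^2/2),\qquad m(u,\lambda)=\sum_ad_a\,\pi_a(u,\lambda).
\]
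The derivative $\partial m/\partial\lambda$ is the variance of the score under the tilted distribution, so $m$ is $1$-Lipschitz in $\lambda$. Also,
\begin{equation}\label{eq:m}
|m(u,\lambda)-\sigma^2\lambda|\le7\sigma^2(\lambda^2+u)\qquad\text{for }|\lambda|\le1,\ 0\le u\le1.
\end{equation}
To see this, use $|e^x-1-x|\le x^2$ for $|x|\le3/2$ to write $\exp(\lambda d_a-ud_a^2/2)=1+\lambda d_a+d_a^2R_a$ with $|R_a|\le2(\lambda^2+u)$. The numerator of $m$ is then within $2\sigma^2(\lambda^2+u)$ of $\sigma^2\lambda$. The denominator is within the same distance of $1$, and it is at least $e^{-1/2}$ by Jensen's inequality. Since $4\sqrt e<7$, this gives \eqref{eq:m}.

Given a reserve $\beta$, put $G(u)=u\,\beta(\sigma^2+1/u)$ for $0<u\le1/K$, and $G(0)=0$. Let $X$ solve
\begin{equation}\label{eq:ode}
X(u)-\int_0^um(u',X(u'))\,du'=G(u)-\int_0^u\frac{\sigma^2G(u')}{1+\sigma^2u'}\,du',\qquad0\le u\le1/K.
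\end{equation}
By the Lipschitz property, there is a unique continuous solution, and it depends continuously on the right side. Define the action probabilities and the new reserves by
\begin{equation}\label{eq:update}
\pi^\beta_a=\pi_a\big(1/K,\,X(1/K)\big),\qquad\beta_a(x)=xX(1/x)-d_a\quad(x\ge K).
\end{equation}

\begin{lemma}\label{lem:step}
(i) Suppose that $\beta$ is Brownian and that, given $\beta$, the action $a$ is drawn from $\pi^\beta$. Then $a$ has law $\pi$, and $\beta_a$ is Brownian and independent of $a$.

(ii) If $|\beta(\sigma^2+y)|\le y$ for all $y\ge K$, then for every $a$ and every $x\ge K$,
\[
|d_a+\beta_a(x)-\beta(\sigma^2+x)|\le22\,\sigma^2x\int_x^\infty\frac{\beta(\sigma^2+y)^2+y}{y^4}\,dy.
\]
\end{lemma}

\begin{proof}
(i) We use the innovation theorem \cite[Chapter 7]{ls}. If $\xi$ is integrable, $W$ is an independent Brownian motion and $(\mathcal F_u)$ is the filtration of $R(u)=\xi u+W(u)$, then $R(u)-\int_0^uE(\xi|\mathcal F_{u'})\,du'$ is a Brownian motion.

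The process $G$ is centered Gaussian with covariance $\sigma^2uu'+\min(u,u')$. It therefore has the law of $R$ for $\xi\sim N(0,\sigma^2)$, in which case $E(\xi|\mathcal F_u)=\sigma^2R(u)/(1+\sigma^2u)$. Hence the right side of \eqref{eq:ode} is a Brownian motion.

Now let $a'\sim\pi$ be independent of $W$, and put $X'(u)=d_{a'}u+W(u)$. By Bayes' formula, the law of $a'$ given $X'$ on $[0,u]$ is $\pi_\cdot(u,X'(u))$. So the left side of \eqref{eq:ode}, evaluated at $X'$, is also a Brownian motion. Uniqueness shows that $X$ and $X'$ have the same law on $[0,1/K]$. By \eqref{eq:update}, so do $(X,a)$ and $(X',a')$. Finally, $xX'(1/x)-d_{a'}=xW(1/x)$ is Brownian by time inversion, and it is independent of $a'$.

(ii) The hypothesis says that $|G|\le1$. By \eqref{eq:m},
\[
\Big|m(u,G(u))-\frac{\sigma^2G(u)}{1+\sigma^2u}\Big|\le8\sigma^2[G(u)^2+u].
\]
The Lipschitz property and Gronwall's inequality give $|X(u)-G(u)|\le8e\,\sigma^2\int_0^u[G(u')^2+u']\,du'$. Take $u=1/x$, multiply by $x$ and substitute $u'=1/y$.
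\end{proof}

Give the root the reserve $B|_{[K,\infty)}$. At a player state, pass the reserve unchanged to every child. At a chance state, use \eqref{eq:update}. This defines a reserve $\beta_s$ at every state and a chance policy $\pi^B$, both measurable functions of $B$. Let $\eta^B(s)$ be the product of the $\pi^B$-probabilities on the path to $s$. Lemma~\ref{lem:step}(i) and induction along the path give $E[\eta^B(s)f(\beta_s)]=\eta^\ch(s)E[f(B|_{[K,\infty)})]$ for all bounded measurable $f$. In particular,
\begin{equation}\label{eq:avg}
E[\eta^B(s)]=\eta^\ch(s).
\end{equation}

\subsection{A regularity event for the Brownian path}

From now on let $\eps=1/520$, $n\ge2$ and $K=\kappa\log n$, where $\kappa$ is a sufficiently large universal constant. In particular, $K\ge\eps^{-2}$. Let $\Omega(t,y)$ be the maximum minus the minimum of $B$ on $[t-y,t+y]\cap[0,\infty)$.

\begin{lemma}\label{lem:reg}
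With probability at least $1-1/n$, both of the following hold:
\begin{align}
\Omega(t,y)&\le\eps^2y&&\text{for all }0\le t\le n,\ y\ge K,\label{eq:R1}\\
\int_{\max(1,t-n)}^\infty\min(y,n)\,\frac{\Omega(t,y)^2+y}{y^3}\,dy&\le\eps^2K&&\text{for all }t\ge0.\label{eq:R2}
\end{align}
\end{lemma}

\begin{proof}
Extend $B$ to a two-sided Brownian motion and take oscillations over the whole of $[t-y,t+y]$, which only increases $\Omega$. Fix $t$. Let $\gamma_0=\Omega(t,1)$. For $l\ge1$, let $2^{l/2}\gamma_l$ be the sum of the oscillations on $[t-2^l,t-2^{l-1}]$ and $[t+2^{l-1},t+2^l]$. The $\gamma_l$ are independent, and $E\exp(c_0\gamma_l^2)\le2$ by scaling and the reflection principle. Since $\Omega(t,2^l)\le\sum_{i\le l}2^{i/2}\gamma_i$, the Cauchy--Schwarz inequality gives
\[
\sum_{l=0}^L2^{-l}\Omega(t,2^l)^2\le C\sum_{l=0}^L\sum_{i=0}^l2^{(i-l)/2}\gamma_i^2\le C\sum_{i=0}^L\gamma_i^2.
\]
By the exponential Markov inequality, for a large enough $C$ the left side exceeds $C(L+\log n)$ with probability at most $4^{-L-1}/n$. Take a union bound over all integers $L\ge0$ and $0\le t\le2^L$, and use $\Omega(t,2^l)\le\Omega(\lfloor t\rfloor,2^{l+1})$ for real $t$. With probability at least $1-1/n$,
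\begin{equation}\label{eq:dyadic}
\sum_{l=0}^L2^{-l}\Omega(t,2^l)^2\le C(L+\log n)\qquad\text{for all }L\ge0\text{ and all real }t\in[0,2^L].
\end{equation}

Keeping a single term gives $\Omega(t,y)^2\le Cy\log(ny)$ whenever $y\ge1$ and $0\le t\le n+y$. This implies \eqref{eq:R1} for large $\kappa$. It also bounds the part of the integral in \eqref{eq:R2} with $y\ge n$ by $C\log n$. The part with $y<n$ is empty unless $t\le2n$. In that case it is at most $C\log n$, by \eqref{eq:dyadic} with $L=\lceil\log_2(2n)\rceil$. So \eqref{eq:R2} holds for large $\kappa$.
\end{proof}

\subsection{Tracking against a player who knows the Brownian path}

\begin{lemma}\label{lem:track}
Fix a path $B$ that satisfies \eqref{eq:R1} and \eqref{eq:R2}, and fix any plan. Let chance play according to $\pi^B$. With probability at least $1-1/n$, every visited state $s$ with $\tau(s)\le n$ satisfies
\begin{equation}\label{eq:track}
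|M(s)-B(t)|\le K\qquad\text{for all }t\ge0\text{ with }|t-\tau(s)|\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ be the linear interpolation of $B$ at the multiples of $K$. By \eqref{eq:R1}, on $[0,n]$ the function $b$ is $\eps^2$-Lipschitz and $|b-B|\le\eps^2K$. Let $\xi_k$ and $\sigma_k^2$ be the score and the variance of the $k$th chance move. Let $M_k$, $\tau_k$ and $\beta_k$ be the luck, exposure and reserve just after it. Define
\[
e_k=M_k-b(\tau_k),\qquad H_k(t)=M_k+\beta_k(t-\tau_k)\quad(t\ge\tau_k+K).
\]
Then $e_0=0$, and $H_0=B$ on $[K,\infty)$.

\emph{Step 1: the reserve stays accurate.} We prove the following deterministic statement by induction on $k$. If $\tau_k\le n$ and $|e_j|\le\eps K$ for all $j<k$, then
\begin{equation}\label{eq:H}
|H_k(t)-B(t)|\le220\,\eps^2K\qquad\text{for all }t\ge\tau_k+K.
\end{equation}
It is trivial for $k=0$. For $1\le j\le k$ and $y\ge K$ we have $\beta_{j-1}(\sigma_j^2+y)=H_{j-1}(\tau_j+y)-M_{j-1}$. We also have $|M_{j-1}-B(\tau_j)|\le(\eps+2\eps^2)K$. With the induction hypothesis, this gives
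\begin{equation}\label{eq:beta}
|\beta_{j-1}(\sigma_j^2+y)|\le|B(\tau_j+y)-B(\tau_j)|+2\eps K.
\end{equation}
By \eqref{eq:R1} the right side is at most $y$, so Lemma~\ref{lem:step}(ii) applies to move $j$.

Fix $t\ge\tau_k+K$ and put $x_j=t-\tau_j$. If $y\ge x_j$, then $\tau_j$ and $\tau_j+y$ both lie in $[t-y,t+y]$, so the increment in \eqref{eq:beta} is at most $\Omega(t,y)$. Therefore
\[
|H_j(t)-H_{j-1}(t)|\le22\,\sigma_j^2x_j\int_{x_j}^\infty\frac{2\Omega(t,y)^2+8\eps^2K^2+y}{y^4}\,dy.
\]
The moves $j\le k$ with $x_j\le y$ have $\tau_j\in[t-y,t-K]$. Their total variance is thus at most $y-K+1\le y$, and it is also at most $n$. There are no such moves unless $y\ge\max(K,t-n)$. Summing over $j$ and using \eqref{eq:R2},
\[
|H_k(t)-B(t)|\le22\int_{\max(K,t-n)}^\infty\min(y,n)\,\frac{2\Omega(t,y)^2+8\eps^2K^2+y}{y^3}\,dy\le22\,(2\eps^2K+8\eps^2K).
\]
This proves \eqref{eq:H}.

\emph{Step 2: the tilt corrects the error.} Stop play as soon as $|e_k|>\eps K$, or the game ends, or the next chance move would take the exposure above $n$. Consider a move $k$ made before stopping. Since $B$ and the plan are fixed, the earlier moves determine $\sigma_k^2$, $\tau_k$ and the tilt $\lambda_k=X(1/K)$ in \eqref{eq:update}. We have $K\lambda_k=H_k(\tau_k+K)-M_{k-1}$ and $|B(\tau_k+K)-b(\tau_{k-1})|\le3\eps^2K$. So \eqref{eq:H} gives
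\[
|\lambda_k+e_{k-1}/K|\le223\,\eps^2.
\]
Put $\theta=\eps^2$. If $|\lambda-\lambda_k|\le\theta$, then $|\lambda|\le2\eps$. By \eqref{eq:m} and $1/K\le\eps^2$,
\[
|m(1/K,\lambda)+\sigma_k^2e_{k-1}/K|\le(224+35)\,\eps^2\sigma_k^2.
\]
Write $E_{k-1}$ for expectation given the earlier moves. Then $\log E_{k-1}\exp(\pm\theta\xi_k)=\int_{\lambda_k}^{\lambda_k\pm\theta}m(1/K,\lambda)\,d\lambda$. Since $|b(\tau_k)-b(\tau_{k-1})|\le\eps^2\sigma_k^2$ and $260\eps^2=\eps/2$, we obtain
\[
\log E_{k-1}\exp\{\pm\theta(e_k-e_{k-1})\}\le\theta\sigma_k^2\,(\mp e_{k-1}/K+\eps/2).
\]
The right side is nonpositive if $\pm e_{k-1}\ge\eps K/2$, and it is always at most $\sigma_k^2/2$. Hence
\[
E_{k-1}\exp(\pm\theta e_k)\le\exp(\pm\theta e_{k-1})+\sigma_k^2\exp(\theta\eps K/2).
\]
The variances sum to at most $n$. So the value $e_*$ at stopping satisfies $E\exp(\pm\theta e_*)\le1+n\exp(\theta\eps K/2)$, and for large $\kappa$,
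\[
P(|e_*|>\eps K)\le2(n+1)\exp(-\eps^3K/2)\le1/n.
\]
Outside this event, $|e_k|\le\eps K$ whenever $\tau_k\le n$. The left side of \eqref{eq:track} is then at most $(\eps+2\eps^2)K$.
\end{proof}

\subsection{From one plan to all lines}

\begin{lemma}\label{lem:align}
Fix a chance policy $\pi$ and a set of bad states. Let $\rho$ be the largest probability, over all plans, that play visits a bad state. There is a shuffle that is fair for $\pi$ and under which $P(\text{some bad state is open})=\rho$.
\end{lemma}

\begin{proof}
Say that a deal \emph{fails} if some bad state is open. We use induction on the tree. If the root is bad or is a leaf, any fair shuffle works. Otherwise, take the shuffles already constructed for the subtrees of its children, with failure probabilities $\rho_a$.

At a chance root, draw the root action from $\pi$, independently of the deals in the subtrees. This is fair, and it fails with probability $\sum_a\pi_a\rho_a=\rho$.

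At a player root, draw $U$ uniformly from $(0,1)$. For each $a$, draw the deal in subtree $a$ conditioned on failure if $U<\rho_a$, and conditioned on no failure otherwise. Each subtree keeps its marginal law, so the shuffle is fair. It fails exactly when $U<\max_a\rho_a=\rho$.
\end{proof}

The shuffle constructed here is a Borel function of $\pi$ and the bad set, so the lemma can be applied conditionally.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t_0=0$ and $t_j=(2/\delta)^{2^j}$ for $j\ge1$. Let $B_1,B_2,\dots$ be independent Brownian motions. Define a Brownian motion by $B(0)=0$ and $B(t)=B(t_{j-1})+B_j(t-t_{j-1})$ on $[t_{j-1},t_j]$.

Cut the tree into pieces. A piece of stage $j$ starts at a state $g$ that is the first on its line with $\tau(g)\ge t_{j-1}$. It ends at leaves or at the first states with exposure at least $t_j$. Note that $\tau(g)<t_{j-1}+1$. In every piece of stage $j$, use the policy $\pi^{B_j}$ with $n=t_j+1$ and $K=K_j=\kappa\log(t_j+1)$, measuring luck and exposure from $g$. Call a state of the piece bad if it violates \eqref{eq:track} for these quantities and the path $B_j$. Given all the $B_j$, draw the deal by Lemma~\ref{lem:align}.

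The path to any state crosses at most one piece of each stage. Hence \eqref{eq:avg} and the independence of the $B_j$ give \eqref{eq:fair}, and the shuffle is fair.

With probability at least $1-\sum_j1/t_j$, every $B_j$ satisfies the conclusion of Lemma~\ref{lem:reg}. In that case, Lemma~\ref{lem:track} shows that each plan visits a bad state with probability at most $\sum_j1/t_j$. So some bad state is open with probability at most $2\sum_j1/t_j\le\delta$.

Suppose that no bad state is open, and let $s$ be open with $t_{j-1}\le\tau(s)<t_j$. Apply \eqref{eq:track} with $t=t_i-t_{i-1}$ at the end of each stage $i<j$ on the path to $s$, and with $t=\tau(s)-t_{j-1}$ at $s$. Adding these bounds gives
\[
|M(s)-B(\tau(s))|\le K_1+\dots+K_j\le C\log t_j.
\]
Since $t_j\le\max\{\tau(s),2/\delta\}^2$, this is \eqref{eq:main}.
\end{proof}

\section{Proof of the bounds on the gap}\label{app:gap}

\paragraph{Upper bound.} Apply Theorem~\ref{thm:main} with $\delta=1/n$. On the event \eqref{eq:main}, $D$ is at most $C\log n$ plus the oscillation of $B$ on a fixed interval of length $w$. That oscillation has mean at most $C\sqrt w$. Off the event, $D\le2n$, which contributes at most $2$ to the mean.

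\paragraph{Proof of Corollary~\ref{cor:faceup}.} Write $M^+$ and $M^-$ for the largest and smallest luck of an open leaf. Under any fair shuffle, a fixed plan reaches an open leaf with its usual distribution, so its luck has mean zero. Hence $E(M^-)\le0\le E(M^+)$, and both means are at most $E(D)$ in absolute value. If the maximizer follows backward induction, no move by either player decreases $v^*$. So $Y\ge v^*(\text{root})+M^-$, whatever the opponent knows. The argument for the minimizer is symmetric.

\paragraph{Lower bound.} It suffices to give one game for each of the two terms and use the one with the larger bound. For $w\ge1$, let the player observe up to $\lfloor w\rfloor$ fair coin flips with scores $\pm1$, and allow stopping at any time. Stopping at once and never stopping both lead to open leaves. So $D$ is at least the absolute value of a simple random walk after $\lfloor w\rfloor$ steps, and $E(D)\ge c_0\sqrt w$. For $w<1$, the logarithm dominates up to a constant.

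For the logarithm, let $\zeta$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. In each of $n$ rounds, the player chooses between a gamble distributed as $\zeta$ and one distributed as $-\zeta$. The score is half the result, so every leaf has exposure $n/2$. Let $S_k$ be the sum of the first $k$ results. For $x\in\mathbb Z$, let $f_k(x)$ be the maximum of $P(x+S_k\ge1)$ over all plans. Every fair shuffle has $P(x+2M^+\ge1)\ge f_n(x)$ for each $x$. Summing over $x$,
\begin{equation}\label{eq:low}
2E(D)\ge E(2M^+)\ge\sum_x[f_n(x)-f_0(x)].
\end{equation}

Each $f_k$ is nondecreasing, equals $0$ far to the left and equals $1$ far to the right. Put $P_\pm f(x)=E[f(x\pm\zeta)]$. Then $f_{k+1}=\max(P_+f_k,P_-f_k)$, and $\sum_x(P_\pm f_k-f_k)(x)=\pm E(\zeta)=0$. Let $g(x)=f_k(x+1)-f_k(x-1)$. This function is nonnegative, has finite support and sums to $2$. Direct calculation gives
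\[
(P_+f_k-P_-f_k)(x)=\tfrac13[g(x+1)-2g(x)+g(x-1)].
\]
Writing a maximum as an average plus half an absolute difference, we find
\[
\sum_x[f_{k+1}(x)-f_k(x)]=\frac16\sum_x|g(x+1)-2g(x)+g(x-1)|\ge\frac L6,\qquad L=\max_x|g(x+1)-g(x)|.
\]
Under every plan, $E(S_k^2)=2k$. With $R=\lceil\sqrt{8(k+1)}\,\rceil$, Chebyshev's inequality gives $f_k(R)-f_k(-R)\ge1/2$. So $\gamma=\max g\ge1/(4R)$. There are at least $\gamma/(2L)$ integers at which $g\ge\gamma/2$, and hence $2\ge\gamma^2/(4L)$. Thus $L\ge c_0/(k+1)$. Summing over $k<n$ in \eqref{eq:low} proves $E(D)\ge c_0\log n$.

Finally, suppose that a fair shuffle of this game is independent across rounds. The results of the two gambles always differ by at least $1$, so taking the larger one gains at least $1/2$ per round in expectation. Hence $E(D)\ge n/4$ for every such shuffle.

\section{Variance component details}\label{app:var}

\paragraph{Part (a).} Given the deal, the players move with probabilities $p$, so the changes in $v$ at their moves have conditional mean zero. Hence $E(Y|\deal)=E(Y)+E[M(Z)|\deal]$, and
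\begin{equation}\label{eq:deficit}
T-V[E(Y|\deal)]=E\{V[M(Z)|\deal]\}\ge0.
\end{equation}

For a variable $X$ with quantile function $Q_X$, put
\[
\Lambda_X(q)=\int_{1-q}^1Q_X(u)\,du=\max\{E(WX):0\le W\le1,\ E(W)=q\}.
\]
The second expression shows that $\Lambda_X$ is convex in $X$. Between variables with the same mean, the convex order is equivalent to the pointwise order of $\Lambda$ \cite[Section 3.A]{ss}.

We prove the two claims about $X=E(Y|\deal)$ by induction on the tree. They are trivial at a leaf. At a chance root, condition a fair shuffle on the root action $a$. Its restriction to subtree $a$ is then fair, and any choice of fair shuffles for the subtrees can arise in this way. The law of $X$ is the corresponding mixture, and mixtures preserve the convex order.

At a player root $s$, the fair shuffles are exactly the couplings of fair shuffles of the subtrees. We have $X=\sum_ap(a|s)X_a$, where $X_a$ is the conditional mean in subtree $a$. Let $Q_a$ be the quantile function of $\mu_{sa}$. Convexity and the induction hypothesis give
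\[
\Lambda_X(q)\le\int_{1-q}^1\sum_ap(a|s)Q_a(u)\,du,
\]
which is the required bound. To attain it, draw one uniform $U$, and draw the deal in each subtree from its optimal shuffle conditioned on $X_a=Q_a(U)$.

\paragraph{Part (b).} Let $F_s$ and $Q_s$ be the distribution and quantile functions of $\mu_s$. This distribution is supported in $[0,1]$ and has mean $v(s)$. Consider half of its Gini mean difference,
\[
\Gamma_s=\int_0^1F_s(t)[1-F_s(t)]\,dt=\int_0^1(2u-1)Q_s(u)\,du.
\]
It vanishes at a leaf. At a player state, the second expression gives $\Gamma_s=\sum_ap(a|s)\Gamma_{sa}$. At a chance state, the first gives
\[
\Gamma_s-\sum_a\pi^\ch(a|s)\Gamma_{sa}=\sum_a\pi^\ch(a|s)\int_0^1(F_{sa}-F_s)^2\,dt\ge\sum_a\pi^\ch(a|s)[v(sa)-v(s)]^2=\sigma^2(s).
\]
Here we used the Cauchy--Schwarz inequality and $\int_0^1F_s\,dt=1-v(s)$. Summing with weights $\eta(s)$ yields $\Gamma_{\rm root}\ge T$. The function $2u-1$ has mean $0$ and mean square $1/3$ on $[0,1]$, so Cauchy--Schwarz also gives $\Gamma_{\rm root}\le\sqrt{V^*/3}$. Therefore $V^*\ge3T^2$.

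For sharpness, let a player choose $j$ uniformly from $\{1,\dots,N\}$, and let chance pay $1$ with probability $j/(N+1)$ and $0$ otherwise. Then $\mu$ is uniform on $\{0,1/N,\dots,1\}$. As $N\to\infty$, we have $V^*\to1/12$ and $T\to1/6$, so $V^*/T^2\to3$.

\paragraph{Part (c).} Use Theorem~\ref{thm:main} with $\delta=n^{-2}$, and let the players randomize independently of $(\deal,B)$. Write $M=M(Z)$ and $\tau=\tau(Z)$. Since $E(M|\deal,B)=E(M|\deal)$, equation \eqref{eq:deficit} gives
\[
T-V^*\le E\{[M-B(T)]^2\}\le2E\{[M-B(\tau)]^2\}+2E\{[B(\tau)-B(T)]^2\}.
\]
The event \eqref{eq:main} contributes at most $C\log^2n$ to the first expectation on the right. Its complement contributes at most $2n^2\delta+2\delta^{1/2}[E\sup_{t\le n}B(t)^4]^{1/2}\le C$.

For the second expectation, $\tau$ need not be a stopping time of $B$, so we use a pathwise bound. For every $\alpha>0$,
\[
[B(\tau)-B(T)]^2\le\frac{(\tau-T)^2}{\alpha}+\sup_{t\ge0}\Big\{[B(t)-B(T)]^2-\frac{(t-T)^2}{\alpha}\Big\}.
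\]
By scaling, the supremum has mean at most $\alpha E\sup_{x\in\mathbb R}[W(x)^2-x^2]\le C\alpha$, where $W$ is a two-sided Brownian motion. Since $E(\tau)=T$, minimizing over $\alpha$ bounds the second expectation by $C\sqrt{V(\tau)}$. This proves (c).

\end{document}
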